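# Relative-Error Correlated Equilibria for General Games without Variance Control

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We show that correlated equilibria of general games can be approximated within a multiplicative factor $1+\epsilon$ in randomized polynomial time, using only the losses of pure action profiles. More specifically, consider $N$ players, at most $A$ actions per player, and integer losses between $0$ and $2^L$. Our algorithm is always correct and makes $\mathrm{poly}(N,A)\cdot\tilde O(L/\epsilon)$ queries in expectation. Prior sampling algorithms have an error proportional to the range $2^L$. Ours needs no bound on the variance and never estimates an expected loss, a task that is NP-hard within any factor.

When $L$ is at least a large constant times $\log^2(2/\epsilon)$ and the support of the output counts toward the cost, the dependence on $L/\epsilon$ is optimal up to logarithmic factors. For games given by circuits, we show that finding a correlated equilibrium within any fixed factor greater than one is polynomial-time equivalent to the total search problem LossyCode.

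## 1 INTRODUCTION

How accurately can we solve a game that is too large to average over? With $N$ players, an expected loss is a sum of exponentially many terms. If such sums can be computed, the ellipsoid method finds an exact correlated equilibrium (PR08; JLB15), and optimistic no-regret learning approaches coarse correlated equilibrium at a rate of $\tilde O(1/T)$ (DFG21; LFO26; SP26). If they cannot, the standard remedy is to sample action profiles (HMC00; GR14). Zhou, Kong and Li (ZKL23) combine the two approaches: occasional exact computations and a low-variance Monte-Carlo estimator give fast rates at a lower cost.

However, the guarantees of these stochastic algorithms are stated for losses in $[0,1]$. Their error is therefore a fraction of the *largest* loss in the game. That loss may come from a profile in which every player crowds onto one resource, and it can be exponentially larger than any loss at equilibrium. The guarantee then says nothing about the players' incentives or the social cost. The natural requirement, used in the theory of the price of anarchy (Rou15), is multiplicative: no deviation should reduce a player's expected loss by more than a factor $1+\epsilon$.

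Two obstacles stand in the way. Firstly, one cannot simply ask for a tiny additive error, because exponentially small error has exponential cost (HN18). Secondly, no estimator has small relative variance. If a loss indicates whether the profile satisfies a given formula, then approximating its expectation within any factor is NP-hard. To our knowledge, no polynomial-time algorithm was known for any constant factor in general games.

**Contributions.** We consider arbitrary normal-form games with integer losses in $[0,2^L]$, accessed only at pure profiles.

1. We compute a $(1+\epsilon)$-multiplicative correlated equilibrium with $\mathrm{poly}(N,A)\cdot\tilde O(L/\epsilon)$ expected queries, in expected polynomial time (Theorem 2). Consequently, every smoothness bound on the price of anarchy of such games is approached by a polynomial-time algorithm (Corollary 1).
2. For $\epsilon\le1/2$ and $L\ge C\log^2(2/\epsilon)$, queries plus support size must be $\tilde\Omega(L/\epsilon)$, even for coarse equilibria of two-action games (Theorem 3).
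3. For games given by circuits, the problem is polynomial-time equivalent to LossyCode for every fixed $\epsilon>0$ (Theorem 4). This identifies exactly what it would take to remove the randomness.

The main technical contribution is a random walk that replaces the Monte-Carlo estimator. It follows the players' incentives from profile to profile, and it stops at a profile that can stand in for the expectation we cannot estimate. Our algorithm is centralized, and we do not optimize its polynomial dependence on $N$ and $A$.

Section 2 reviews prior work and Section 3 gives the definitions. Section 4 reduces the problem to finding "balanced" profiles, and Section 5 finds them with the walk. Section 6 presents the final upper and lower bounds.

## 2 RELATED WORK

**Comparisons to existing algorithms.** Table 1 lists the guarantees for losses in $[0,2^L]$. The closest multiplicative guarantee from samples is that of Foster et al. (FLLST16). It retains an additive term $\delta2^L$ and needs a number of rounds proportional to $1/\delta$. Scale-invariant dynamics (TLI26) need not know the range, but their error still scales with it.

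| | Needs expected losses | Permitted regret | Time |
|---|---|---|---|
| (D) (PR08; JLB15) | yes | $0$ | $\mathrm{poly}(N,A,L)\,\mathrm{Cost}$ |
| (D) (DFG21; LFO26; SP26) | yes | $\epsilon2^L$ | $\tilde O(\mathrm{poly}(N)\,\mathrm{Cost}/\epsilon)$ |
| (S) (ZKL23) | yes | $\epsilon2^L$ | $\mathrm{poly}(N,A)(\mathrm{Cost}+\mathrm{Cost}^{2/3}/\epsilon^{4/3})$ |
| (S) (HMC00; GR14) | no | $\epsilon2^L$ | $\mathrm{poly}(N,A)/\epsilon^2$ |
| (S) (FLLST16) | no | $\epsilon\cdot\text{loss}+\delta2^L$ | $\mathrm{poly}(N,A)/(\epsilon\delta)$ |
| (S) Ours | no | $\epsilon\cdot\text{loss}$ | $\mathrm{poly}(N,A,L,\log\frac1\epsilon)/\epsilon$ |

Table 1: Approximating coarse correlated equilibrium. Cost is the time to compute an expected loss vector, which can be exponential in $N$. "Loss" is the expected loss of the deviation. (D) stands for deterministic and (S) for stochastic.

**Duality and flows.** We build on the stationarity identity of Hart and Schmeidler (HS89), the ellipsoid framework of (PR08), and its version with pure profiles (JLB15). The last of these finds its profiles by computing conditional expectations exactly. Our rescaling of coordinates follows an idea of Chubanov (Chu15). The analysis of our walk is in the spirit of algorithmic proofs of the local lemma (MT10; AI16). Our lower bounds use Hart and Nisan's view of a two-action game as a flow on the hypercube, together with their hidden path of increasing flow (HN18).

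**Multiplicative equilibria and total search.** Multiplicative approximation is hard for other solution concepts. It is PPAD-complete for Nash equilibria at some constant error (Das13), and PLS-complete for pure equilibria of congestion games (SV08). LossyCode was introduced by Korten (Kor22). It is easy with randomness, and no deterministic polynomial-time algorithm for it is known.

## 3 PRELIMINARY

**Notation.** Write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$, coordinatewise for vectors. Let $\Delta(S)$ be the set of distributions on $S$. The notation $\tilde O$ hides factors polynomial in $\log(NAL/\epsilon)$.

**Basics of game.** Player $i\in[N]$ has an action set $\mathcal A_i$ with $2\le|\mathcal A_i|\le A$. Its loss is $F_i:\mathcal A\to\{0,1,\dots,2^L\}$, where $\mathcal A=\prod_i\mathcal A_i$. A *query* at $a\in\mathcal A$ returns $(F_i(a))_{i\in[N]}$.

A *deviation* is a triple $j=(i,b,c)$ with distinct $b,c\in\mathcal A_i$. There are $d\le NA^2$ deviations. The gain of $j$ at $a$ is
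$$g_j(a)=\mathbf 1[a_i=b]\,\big(F_i(a)-F_i(c,a_{-i})\big).$$
The vector $g(a)\in\mathbb Z^d$ is determined by at most $NA$ queries.

**Relative and multiplicative equilibria.** As usual, CE and CCE abbreviate correlated and coarse correlated equilibrium. Algorithms output a distribution by listing its support and probabilities.

**Definition 1.** *Let $\zeta\in\Delta(\mathcal A)$ and take expectations over $a\sim\zeta$. Then $\zeta$ is*

- *a relative $\epsilon$-CE if $\mathbb E[g_j^+(a)]\le(1+\epsilon)\mathbb E[g_j^-(a)]$ for all $j$;*
- *a multiplicative $\epsilon$-CE if $\mathbb E[\mathbf 1[a_i=b]F_i(a)]\le(1+\epsilon)\mathbb E[\mathbf 1[a_i=b]F_i(c,a_{-i})]$ for all $i,b,c$;*
- *a multiplicative $\epsilon$-CCE if $\mathbb E[F_i(a)]\le(1+\epsilon)\mathbb E[F_i(c,a_{-i})]$ for all $i,c$.*

The first notion compares what a deviation wins with what it risks. It is unchanged if $F_i$ is multiplied by a positive number or shifted by a function of $a_{-i}$. Our algorithm achieves this notion, which is the strongest of the three.

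**Lemma 1.** *A relative $\epsilon$-CE is a multiplicative $\epsilon$-CE, and a multiplicative $\epsilon$-CE is a multiplicative $\epsilon$-CCE.*

*Proof.* A relative $\epsilon$-CE has $\mathbb E[g_j]\le\epsilon\mathbb E[g_j^-]$, and $g_j^-(a)\le\mathbf 1[a_i=b]F_i(c,a_{-i})$. This gives the first claim. Summing over $b$ gives the second. □

For games with non-negative utilities, the same argument shows that no deviation raises a player's expected utility by more than a factor $1+\epsilon$.

## 4 RESCALED CUTTING PLANES WITH BALANCED PROFILES

In this section we reduce the problem to a search for single profiles. Assume without loss of generality that $\epsilon=1/k$ for an integer $k\ge1$, and put
$$m(a)=k\,g^+(a)-(k+1)\,g^-(a)\in\mathbb Z^d .$$
Then $\zeta$ is a relative $\epsilon$-CE exactly when $\mathbb E_\zeta[m(a)]\le0$.

**Definition 2.** *For $y\in\mathbb R_{\ge0}^d$ and $\eta>0$, a profile $a$ is $(y,\eta)$-balanced if $\langle y,g^+(a)\rangle\le(1+\eta)\langle y,g^-(a)\rangle$.*

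We use the central-cut ellipsoid method in the following form (GLS88, Theorem 3.2.1). Given $n$ and a rational $v\in(0,1)$, it proposes $O(n^2\log(2n)+n\log(1/v))$ points $z^t\in\mathbb Q^n$. It receives a nonzero rational vector $c^t$ after each one. Whatever these vectors are,
$$\mathrm{vol}\{z\in[0,1]^n:\langle c^t,z-z^t\rangle\ge0\text{ for all }t\}<v. \tag{1}$$
The points have $\mathrm{poly}(n,\log(1/v))$ bits, and the method runs in polynomial time.

---
**Algorithm 1** Rescaled cutting planes

1. Let $\mathcal P$ consist of one arbitrary profile. Repeat the following *phase*.
2. If some $\zeta\in\Delta(\mathcal P)$ has $\mathbb E_\zeta[m(a)]\le0$, **return** a basic such solution.
3. Let $V=\{y\in[0,1]^d:\langle y,m(a)\rangle\ge0\ \forall a\in\mathcal P\}$. Compute $u_j=\max_{y\in V}y_j$ for every $j$, and let $J=\{j:u_j>0\}$.
4. Run the ellipsoid method in $\mathbb R^J$ with $v=(\epsilon/(8d))^{|J|}$. Answer each point $z$ as follows.
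   - If $z\notin[\frac1{4d},1]^J$, answer with the inward normal of a violated constraint of this box.
   - Otherwise set $y_j=u_jz_j$ on $J$ and $y_j=0$ elsewhere. Find a $(y,\epsilon/2)$-balanced profile $a$ and add it to $\mathcal P$. Let $c_j=u_j\big(g_j^+(a)-(1+\frac\epsilon2)g_j^-(a)\big)$ for $j\in J$. End the phase if $c=0$, and otherwise answer $c$.
---

**Balanced profiles.** A balanced profile supplies the cut that (PR08) obtains from an exact expectation. The slack $\eta$ is what allows us to find one with pure queries.

**Rescaling.** The relevant weights $y$ can span exponentially many scales. Within a phase, however, each $y_j$ stays within a factor $4d$ of $u_j$, and $u_j$ never increases from phase to phase. This lets each search continue from where the previous one stopped, which is needed for a query bound that is linear in $L$.

### 4.1 THEORETICAL ANALYSIS

Let $B=\lceil d\log_2(d(k+1)2^L)\rceil$. The next theorem does not depend on how balanced profiles are found. Its proof is in Appendix A.2.

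**Theorem 1.** *Algorithm 1 requests at most $M=O(d^3B\log(d/\epsilon))$ balanced profiles and returns a relative $\epsilon$-CE supported on at most $d+1$ profiles. Every positive $u_j$ is at least $2^{-B}$. Apart from the requests, the algorithm is deterministic and takes time $\mathrm{poly}(d,L,\log(1/\epsilon))$.*

## 5 A RANDOM WALK THAT FINDS BALANCED PROFILES

In this section we fix a rational $y\ge0$ and $\eta\in(0,1]$, and we view $y_{i,b,c}$ as the rate at which player $i$ moves from $b$ to $c$.

Let $S_i$ be a strongly connected component without outgoing arcs of the digraph $\{b\to c:y_{i,b,c}>0\}$. We choose it by a rule that depends only on the support of $y$. For $b\in S_i$, let $\tau_i(b)$ be the sum, over spanning trees of $S_i$ directed toward $b$, of the product of their rates. By the Markov chain tree theorem (AT89) and the matrix-tree theorem, $\tau_i(b)$ is positive, can be computed as a determinant, and satisfies
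$$\tau_i(b)\sum_{c\in S_i\setminus\{b\}}y_{i,b,c}=\sum_{c\in S_i\setminus\{b\}}\tau_i(c)\,y_{i,c,b}. \tag{2}$$
For $a\in S=\prod_iS_i$, define
$$G_i^\pm(a)=\sum_{c\ne a_i}y_{i,a_i,c}\,g^\pm_{i,a_i,c}(a),\qquad G^\pm(a)=\sum_iG_i^\pm(a)=\langle y,g^\pm(a)\rangle,$$
$$\pi(a)=\prod_i\tau_i(a_i),\qquad W(a)=\pi(a)G^+(a).$$

**Lemma 2.** *For every $i$ and $a_{-i}\in\prod_{l\neq i}S_l$,*
$$\sum_{b\in S_i}\tau_i(b)G_i^+(b,a_{-i})=\sum_{b\in S_i}\tau_i(b)G_i^-(b,a_{-i})=:Z_i(a_{-i}).$$

*Proof.* No arc leaves $S_i$. So the difference of the two sums is $\sum_{b\ne c\in S_i}\tau_i(b)y_{i,b,c}\big(F_i(b,a_{-i})-F_i(c,a_{-i})\big)$. By equation 2, the coefficient of each $F_i(b,a_{-i})$ vanishes. □

Thus $G^+$ and $G^-$ have the same sum under $\pi$, and a balanced profile exists. Sampling from $\pi$ need not find one, since these sums can be dominated by exponentially rare profiles. Instead, we regard $\pi G^+$ as the outflow and $\pi G^-$ as the inflow of a flow on $S$, and we follow that flow.

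---
**Algorithm 2** WALK$(y,\eta,a)$, for $a\in S$

1. While $a$ is not $(y,\eta)$-balanced:
   - Sample a player $i$ with probability $G_i^+(a)/G^+(a)$.
   - Replace $a_i$ by $b\in S_i$ with probability $\tau_i(b)G_i^-(b,a_{-i})/Z_i(a_{-i})$.
2. **Return** $a$.
---

An unbalanced profile has $G^+(a)>0$, and the sampled player has $Z_i(a_{-i})>0$. So each move is well defined. It needs only the at most $NA$ queries that determine $g(a)$.

**Lemma 3** (Length of the walk). *Let the walk $a^0,a^1,\dots$ start at an unbalanced profile. It stops almost surely. If $a^s$ is its last unbalanced profile, then*
$$\mathbb E[s]\le\frac4\eta\left(\mathbb E\left[\ln\frac{W(a^s)}{W(a^0)}\right]+\ln\frac{4A^N}\eta\right). \tag{3}$$

*Proof.* Let $K(a,a')$ be the probability of a move from $a$ to $a'$, defined by the same rule for every $a$ with $W(a)>0$. Splitting by the player who moves, Lemma 2 gives
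$$\sum_{a:W(a)>0}W(a)K(a,a')=\sum_i\sum_{b\in S_i}\pi(b,a'_{-i})G_i^+(b,a'_{-i})\frac{\tau_i(a_i')G_i^-(a')}{Z_i(a'_{-i})}=\pi(a')G^-(a').$$
Here we omit the players with $Z_i(a'_{-i})=0$, for whom $G_i^-(a')=0$. If $a'$ is unbalanced, the right side is less than $W(a')/(1+\eta)$.

Let $\nu_t(a)$ be the probability that $a^0,\dots,a^t$ are all unbalanced and $a^t=a$. We have $\nu_0\le W/W(a^0)$, so induction yields
$$\nu_t(a)\le(1+\eta)^{-t}\,W(a)/W(a^0).$$
In particular, $s$ has a geometric tail. Moreover,
$$\mathbb E\left[(1+\eta)^{s/2}\frac{W(a^0)}{W(a^s)}\right]\le\sum_{t\ge0}\sum_{a\in S}(1+\eta)^{-t/2}\le\frac{4A^N}\eta .$$
Take logarithms, apply Jensen's inequality, and use $\ln(1+\eta)\ge\eta/2$. □

**Discussion on the role of the range.** The variance of a Monte-Carlo estimator grows polynomially with the range of the losses. In equation 3 the range appears only inside a logarithm. Furthermore, a long walk must increase $W$ substantially, so $\ln W$ can serve as a potential across all the requests of Algorithm 1.

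## 6 COMPLEXITY OF APPROXIMATING CE

We now combine Theorem 1 and Lemma 3. The proofs omitted here are in Appendix B.

### 6.1 QUERY AND TIME COMPLEXITY

We serve the requests of Algorithm 1 by running WALK from a stored profile, the *anchor*. If the walk moves, its last unbalanced profile becomes the new anchor. At the first request, and whenever $J$ has changed, the anchor is reset to an arbitrary element of $S$.

**Theorem 2.** *For every game with losses in $\{0,\dots,2^L\}$ and every $\epsilon\in(0,1]$, this algorithm returns a relative $\epsilon$-CE with probability one. The output is supported on at most $NA^2+1$ profiles. The expected number of queries is $\tilde O(N^6A^{10}L/\epsilon)$, and the expected time is $\mathrm{poly}(N,A,L,\log(1/\epsilon))/\epsilon$.*

The dependence on $L/\epsilon$ cannot be improved, even for the weakest notion in Definition 1. Following (HN18), the *cost* of an algorithm is its number of queries plus the size of the support it outputs.

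**Theorem 3.** *There is a constant $C$ such that, for $\epsilon\in(0,1/2]$ and $L\ge C\log_2^2(2/\epsilon)$, the following holds for some $N=O(\log(L/\epsilon))$. Suppose a randomized algorithm finds a multiplicative $\epsilon$-CCE with probability at least $1/2$ in every $N$-player two-action game with losses in $\{0,\dots,2^L\}$. Then its worst-case cost is*
$$\Omega\left(\frac{L}{\epsilon\log(L/\epsilon)}\right).$$

By Markov's inequality, the same bound applies to the expected cost of an algorithm that is always correct. On these games the optimal cost is therefore $\tilde\Theta(L/\epsilon)$.

### 6.2 SOCIAL WELFARE

Let $\mathrm{SC}(a)=\sum_iF_i(a)$ and $\mathrm{OPT}=\min_a\mathrm{SC}(a)$. For $\lambda\geq0$ and $0\le\mu<1$, a game is $(\lambda,\mu)$-smooth (Rou15) if
$$\sum_iF_i(a_i^*,a_{-i})\le\lambda\,\mathrm{SC}(a^*)+\mu\,\mathrm{SC}(a)\quad\text{for all }a,a^*.$$
Its price of anarchy is then at most $\lambda/(1-\mu)$.

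**Corollary 1.** *If the game is $(\lambda,\mu)$-smooth and $(1+\epsilon)\mu<1$, the best profile in the output of Theorem 2 has social cost at most $\frac{(1+\epsilon)\lambda}{1-(1+\epsilon)\mu}\mathrm{OPT}$.*

*Proof.* By Lemma 1 and smoothness with $a^*$ optimal, $\mathbb E[\mathrm{SC}]\le(1+\epsilon)(\lambda\,\mathrm{OPT}+\mu\,\mathbb E[\mathrm{SC}])$. □

There is no additive term, and neither a potential function nor computable expectations are needed.

### 6.3 EXPONENTIALLY MANY ACTIONS

**Corollary 2.** *Suppose that $\mathcal A_i\subseteq\{0,1\}^n$ and that linear functions can be optimized over $\mathcal A_i$ in polynomial time. Suppose that $F_i(a)=\langle a_i,\ell_i(a_{-i})\rangle$, where an oracle returns $\ell_i(a_{-i})\in\{0,\dots,2^L\}^n$. Then a multiplicative $\epsilon$-CCE can be found in expected time $\mathrm{poly}(N,n,L,1/\epsilon)$.*

This covers routing in acyclic networks where a player's cost for an edge is any efficiently computable non-negative integer function of the other players' routes.

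### 6.4 THE ROLE OF RANDOMNESS

A *circuit game* is given by a Boolean circuit that maps a profile to the losses, with the numbers of actions written in unary. In LossyCode (Kor22) we are given circuits $\mathrm{Enc}:\{0,1\}^{\ell+1}\to\{0,1\}^\ell$ and $\mathrm{Dec}:\{0,1\}^\ell\to\{0,1\}^{\ell+1}$. We must find $x$ with $\mathrm{Dec}(\mathrm{Enc}(x))\ne x$.

**Theorem 4.** *(i) With an oracle for LossyCode, a relative $\epsilon$-CE of a circuit game can be found in deterministic time polynomial in the input size and $1/\epsilon$.*

*(ii) For every fixed $\epsilon>0$, LossyCode has a polynomial-time many-one reduction to finding a multiplicative $\epsilon$-CE of a two-action circuit game. For every fixed $\epsilon\in(0,1)$, the same holds for multiplicative $\epsilon$-CCE.*

Thus, for any constant factor greater than one, approximate correlated equilibria of circuit games can be found in deterministic polynomial time if and only if LossyCode can.

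## 7 CONCLUSION

We have shown that correlated equilibria can be computed to relative error from pure queries, although the expectations that define them cannot be estimated. We also determined the dependence on $L/\epsilon$ and the role of randomness.

Two directions remain open. Firstly, the exponents of $N$ and $A$ in Theorem 2 are large, and we expect that they can be reduced. Secondly, the walk compares the gains of different players. It would be interesting to obtain the same guarantee from natural uncoupled dynamics.

## A PROOF

### A.1 USEFUL LEMMAS

The first lemma drives Theorem 1.

**Lemma 4.** *Let $u$ and $J$ be computed in some phase. If the next phase does not return, then its vector $u'$ has $u'_j\le u_j/2$ for some $j\in J$.*

*Proof.* Let $\mathcal P'$ and $V'\subseteq V$ belong to the next phase. Since Line 2 fails, the minimax theorem gives $\bar y\in\Delta([d])$ with $\langle\bar y,m(a)\rangle>0$ for all $a\in\mathcal P'$. This vector lies in $V$, so it is supported on $J$. Hence no $a\in\mathcal P'$ has $g(a)$ vanishing on $J$. The case $c=0$ therefore did not occur, and the ellipsoid method ran to completion.

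Suppose that $u_j'>u_j/2$ for all $j\in J$. Average $|J|$ points of $V'$, one maximizing each coordinate in $J$. We obtain $y^*\in V'$, supported on $J$, with $z_j^*:=y_j^*/u_j\in[\frac1{2d},1]$. Consider the box
$$Q=\prod_{j\in J}\big[(1-\tfrac\epsilon4)z_j^*,\ z_j^*\big]\subseteq\big[\tfrac1{4d},1\big]^J .$$
Its volume is at least $v$, and it satisfies every cut that came from a box constraint.

Now take $z\in Q$ with corresponding weights $y$, and any $a\in\mathcal P'$. Since $y^*\in V'$ and $\epsilon\le1$,
$$\langle y,g^+(a)\rangle\ge(1-\tfrac\epsilon4)\langle y^*,g^+(a)\rangle\ge(1-\tfrac\epsilon4)(1+\epsilon)\langle y^*,g^-(a)\rangle\ge(1+\tfrac\epsilon2)\langle y,g^-(a)\rangle .$$
So every cut $c^t$ that came from a profile has $\langle c^t,z\rangle\ge0$. That profile was balanced at $z^t$, so $\langle c^t,z^t\rangle\le0$. Thus $Q$ satisfies all the cuts, contradicting equation 1. □

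The second lemma is used for both lower bounds. For $a\in\{0,1\}^N$, let $a^{(i)}$ be $a$ with bit $i$ flipped. A *flow* assigns a non-negative integer $f_i(a)$ to each directed edge $a\to a^{(i)}$. Given $\rho\ge1$, its *surplus* at $a$ is
$$\sum_if_i(a)-\rho\sum_if_i(a^{(i)}),$$
which is additive in $f$. Put $\beta=\lceil2\rho\rceil N$.

**Lemma 5.** *Fix a root $o\in\{0,1\}^N$ and a set $E\subseteq\{0,1\}^N$. Suppose the surplus of $f$ is non-negative outside $E$, and is at least $\beta^N$ at $o$ unless $o\in E$. Let $|a-o|$ denote Hamming distance, and define*
$$F_i(a)=f_i(a)+\beta^{N-|a-o|}\,\mathbf 1[i\text{ is the first coordinate with }a_i\ne o_i].$$
*If $1+\epsilon\le\rho$, the support of every multiplicative $\epsilon$-CE meets $E$. If $\epsilon<1$ and $\frac{1+\epsilon}{1-\epsilon}\le\rho$, the same holds for every multiplicative $\epsilon$-CCE.*

*Proof.* The added flow has inflow at most $N\beta^{N-|a-o|-1}\le\beta^{N-|a-o|}/(2\rho)$ at $a$. Its surplus is therefore positive at every $a\neq o$, and at least $-\beta^N/2$ at $o$. So the flow $F$ has positive surplus everywhere outside $E$.

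In a multiplicative $\epsilon$-CE, adding the constraints for the two deviations of player $i$ gives $\mathbb E[F_i(a)]\le(1+\epsilon)\mathbb E[F_i(a^{(i)})]$. In a multiplicative $\epsilon$-CCE, adding the constraints for $c=0,1$ gives
$$2\mathbb E[F_i(a)]\le(1+\epsilon)\big(\mathbb E[F_i(a)]+\mathbb E[F_i(a^{(i)})]\big).$$
In both cases $\mathbb E[F_i(a)]\le\rho\,\mathbb E[F_i(a^{(i)})]$ for every $i$. The expected surplus of $F$ is thus at most zero, so the support meets $E$. □

### A.2 PROOF OF THEOREM 1

Any output is a relative $\epsilon$-CE by Line 2, and a basic solution has at most $d+1$ nonzero entries. If Line 2 fails, the minimax theorem gives a nonzero point of $V$, so $J\neq\emptyset$.

Each $u_j$ is a coordinate of a vertex of $V$. The constraints of $V$ have integer coefficients of magnitude at most $(k+1)2^L$. By Cramer's rule, $u_j$ is a ratio of integers of magnitude at most $2^B$. So it is either zero or at least $2^{-B}$.

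The numbers $u_j\le1$ never increase, so each can be halved at most $B+1$ times before it vanishes. By Lemma 4 there are $O(dB)$ phases. Each makes $O(d^2\log(d/\epsilon))$ requests, which gives the bound $M$. The remaining work consists of ellipsoid steps and linear programs of size $\mathrm{poly}(d,L,\log(1/\epsilon))$. □

## B MISSING PROOFS

*Proof of Theorem 2.* Correctness follows from Theorem 1 and Lemma 3. It remains to count the moves, with $\eta=\epsilon/2$.

Write $W_y$ to show the dependence on $y$. For fixed $J$ and $a\in S$, $W_y(a)$ is a polynomial in $(y_j)_{j\in J}$ of degree at most $NA$ with non-negative integer coefficients. Every requested $y$ has $y_j\in[2^{-B}/(4d),1]$ on $J$. Hence either this polynomial is zero, or
$$w_-:=\big(2^{-B}/(4d)\big)^{NA}\le W_y(a)\le A^{NA}\,d\,2^L .$$
For the current weights $y$ and anchor $a$, let $\Phi=\ln\max\{W_y(a),w_-\}$. This potential stays in an interval of length $\Gamma=O(NAB)$.

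We first bound how much $\Phi$ can decrease between requests. The set $J$ changes at most $d$ times, and each change costs at most $\Gamma$. Otherwise, let $y,y'$ be consecutive weights with scales $u\ge u'$. Then $y_j/y'_j\le4d\,u_j/u_j'$ on $J$, so $\Phi$ decreases by at most
$$NA\Big(\ln(4d)+\sum_{j\in J}\ln\frac{u_j}{u_j'}\Big).$$
Over the whole run, the inner sums add up to at most $dB$. Therefore the changes of $\Phi$ *during* requests sum to at most
$$(d+1)\Gamma+NA\big(M\ln(4d)+dB\big)=O(NAM\log d),$$
where we take $M=\Theta(d^3B\log(d/\epsilon))$.

If the anchor is balanced, the request makes no move and leaves $\Phi$ unchanged. Otherwise it makes $s+1$ moves and changes $\Phi$ by exactly $\ln(W(a^s)/W(a^0))$. Apply Lemma 3 conditionally on the past, and sum over the at most $M$ requests. The expected total number of moves is $O(NAM\log(d/\epsilon)/\epsilon)$.

Each move and each request uses at most $NA$ queries. The expected number of queries is therefore
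$$O\big(N^2A^2d^4(L+\log(d/\epsilon))\log^2(d/\epsilon)/\epsilon\big)=\tilde O(N^6A^{10}L/\epsilon).$$
All probabilities are rationals with $\mathrm{poly}(d,L,\log(1/\epsilon))$ bits. They can be sampled exactly by rejection in expected polynomial time, which gives the time bound. □

*Proof of Theorem 3.* Set
$$\rho=\frac{1+\epsilon}{1-\epsilon}\le1+4\epsilon,\quad n=\lceil2\log_2(L/\epsilon)\rceil+3,\quad N=2n,\quad T=\Big\lfloor\frac L{16\epsilon n}\Big\rfloor .$$
View a profile as two $n$-bit registers. Let $x_{-1}=x_0=0^n$, and draw $x_1,\dots,x_T\in\{0,1\}^n$ independently and uniformly.

We define a path from $o=0^N$ with segments $t=0,\dots,T-1$. In segment $t$, register $t\bmod2$ holds $x_t$. The other register changes from $x_{t-1}$ to $x_{t+1}$ by flipping the differing bits from left to right. A flip of bit $r\in[n]$ in segment $t$ carries flow $w_{tn+r}$, where
$$w_1=\lceil1/\epsilon\rceil\beta^N,\qquad w_{q+1}=\lceil\rho w_q\rceil\le(1+5\epsilon)w_q .$$
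If the path repeats an edge, the flows are added.

Each intermediate visit to a profile contributes non-negative surplus, and the start contributes at least $\beta^N$. So Lemma 5 applies, with $E$ consisting of the endpoint of the path. The resulting losses are at most
$$(T+1)w_12^{8\epsilon Tn}\le(T+1)w_12^{L/2}.$$
Since $\log_2((T+1)w_1)=O(\log^2(L/\epsilon))$, this is at most $2^L$ when $C$ is large enough. For such $C$ we also have $T=\Omega(L/(\epsilon\log(L/\epsilon)))$.

Fix the coins of an algorithm of cost at most $T$, and let it also query the support of its output. It makes at most $T$ queries. To succeed it must query the endpoint, which holds $x_T$ in one register.

Consider a simulated run, stopped after $T$ queries, in which query $q$ is answered as if only the segments $t<q$ existed. These segments depend only on $x_1,\dots,x_q$. So simulated query $q$ is a function of $x_1,\dots,x_{q-1}$. The probability that one of its registers lies in $\{x_q,\dots,x_T\}$ is at most $2T2^{-n}$. With probability at least $1-2T^22^{-n}\ge3/4$, this happens for no $q$.

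In that event query $q$ lies on no segment $t\ge q$. Hence the simulated run equals the real one, and no query contains $x_T$. The algorithm therefore succeeds with probability at most $1/4$ on the random game. □

*Proof of Corollary 2.* We may assume that $1/\epsilon$ is a positive integer. We use the following form of the ellipsoid framework (FP24). Let $Y$ be a rational polytope of polynomial dimension and facet complexity, with a separation oracle. Let $\{H_a\}$ be linear functions of polynomial encoding length. Suppose an oracle returns, for each rational $y\in Y$, some $H_a$ with $H_a(y)\le0$. Then a mixture of returned functions that is non-positive on all of $Y$ can be found in oracle-polynomial time.

Let $Y$ be the convex hull of the points $(e_i,e_i\otimes c)$ with $i\in[N]$ and $c\in\mathcal A_i$. Its vertices are $0/1$ vectors and we can optimize over it. So it admits polynomial-time separation and decomposition into polynomially many vertices (GLS88, Chapter 6). Define
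$$H_a(\lambda,x)=\sum_i\big(\lambda_iF_i(a)-(1+\epsilon)\langle x_i,\ell_i(a_{-i})\rangle\big).$$
A mixture of these functions is non-positive on $Y$ exactly when it is a multiplicative $\epsilon$-CCE.

Given $(\lambda,x)\in Y$, decompose it into vertices with weights $y_{i,c}$. Restrict each player to its actions of positive weight, or to one arbitrary action if there are none. Run WALK in the restricted game with $y_{i,b,c}=y_{i,c}$ and $\eta=\epsilon$. All values of $W$ have polynomial bit length, so Lemma 3 gives expected polynomial time. The returned profile satisfies
$$\sum_i\big(\lambda_iF_i(a)-\langle x_i,\ell_i(a_{-i})\rangle\big)=G^+(a)-G^-(a)\le\epsilon G^-(a)\le\epsilon\sum_i\langle x_i,\ell_i(a_{-i})\rangle .$$
That is, $H_a(\lambda,x)\le0$. □

*Proof of Theorem 4(i).* By Theorem 1 it suffices to find a $(y,\eta)$-balanced profile, where $1/\eta=2k$. Scale $y$ to be integral, so that $\pi$ and $G_i^\pm$ are integers. Take any $a^0\in S$, and return it if it is balanced. Otherwise we turn the walk into a compression scheme.

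Give each $a\in S$ the *out-tokens* $(a,q)$ with $0\le q<\pi(a)G^+(a)$. Divide them into consecutive blocks of sizes $\pi(a)G_i^+(a)$, one for each player. Define *in-tokens* in the same way from $G^-$.

By Lemma 2, on each line $\{(b,a_{-i}):b\in S_i\}$ the blocks of player $i$ contain equally many out-tokens and in-tokens. Matching them in order gives a bijection $\psi$ from out-tokens to in-tokens. Both $\psi$ and $\psi^{-1}$ are computable in polynomial time.

Let $\ell$ be a polynomial number of bits that suffices to write an out-token together with an integer in $[0,2/\eta]$. Put $R_0=2^{\ell+1}$ and $R_{t+1}=\lceil R_t/(1+\eta)\rceil$. A *state* at time $t$ is an out-token and an integer $r$ with $0\le r<R_t$.

A step first applies $\psi$ to the token and obtains $(a,q)$. If $a$ is balanced, the process halts. Otherwise,
$$qR_t+r<\pi(a)G^-(a)R_t\le\pi(a)G^+(a)R_{t+1}.$$
Write $qR_t+r=q'R_{t+1}+r'$ with $0\le r'<R_{t+1}$. Then $((a,q'),r')$ is a state at time $t+1$. This step can be undone by dividing by $R_t$ and applying $\psi^{-1}$.

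On input $x\in[0,R_0)$, the circuit Enc starts from $((a^0,0),x)$ and runs $T=(\ell+1)/\eta$ steps. Since
$$R_T\le R_0(1+\eta)^{-T}+\frac{1+\eta}\eta\le\frac2\eta,$$
the final state fits in $\ell$ bits, and Enc outputs it. If the process halts early, Enc outputs $0^\ell$. The circuit Dec undoes $T$ steps, and outputs zero on malformed states.

If the run on $x$ meets no balanced profile, then $\mathrm{Dec}(\mathrm{Enc}(x))=x$. So the run on any solution of LossyCode meets a balanced profile. □

*Proof of Theorem 4(ii).* Fix an integer $\rho$ large enough for Lemma 5, and a power of two $K>\rho^6$. Let $\Sigma=\{0,1\}^{\log_2K}$.

We first amplify the given instance in the standard way. By adding bits that both circuits copy unchanged, assume that $\ell=n\log_2K$. For $z=(x,r)\in\{0,1\}^{2\ell}$, set $x_0=x$ and $x_t=\mathrm{Enc}(x_{t-1}r_t)$, and let $\mathrm{Enc}^*(z)=x_\ell$. Let $\mathrm{Dec}^*$ undo these steps using Dec. This gives maps $\mathrm{Enc}^*:\Sigma^{2n}\to\Sigma^n$ and $\mathrm{Dec}^*:\Sigma^n\to\Sigma^{2n}$.

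Call $z$ *bad* if $\mathrm{Dec}^*(\mathrm{Enc}^*(z))\neq z$. For a bad $z$, one of the strings $x_{t-1}r_t$ solves the original instance.

The game has $N=3nK$ players, forming three registers $X,Y,Z$ of $n$ cells each. A cell has $K$ bits. It is blank if they are all zero, and it holds a symbol of $\Sigma$ if exactly the corresponding bit is one. Writing or erasing a symbol thus traverses one edge of the hypercube. Let $o_x$ be the profile with $X=x$ and with $Y,Z$ blank.

For each $z=(x,r)$, define a path from $o_x$ that performs these stages, one cell at a time from left to right:

1. Write $r$ in $Y$. If $z$ is bad, stop.
2. Write $\mathrm{Enc}^*(z)$ in $Z$.
3. Erase $X$ and then $Y$.
4. Copy $Z$ to $X$.
5. Erase $Z$.

A complete path has $6n$ edges and ends at $o_{\mathrm{Enc}^*(z)}$. The $t$-th edge of each path carries flow $\beta^N\rho^{t-1}$. Let $f$ be the sum of these flows, and let $E$ be the set of endpoints of the paths of bad strings.

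Intermediate visits contribute zero surplus. Exactly $K^n$ paths start at $o_x$. At most one path ends there, because its string must be $\mathrm{Dec}^*(x)$. So the surplus at $o_x$ is at least
$$\beta^N(K^n-\rho^{6n})\ge\beta^N .$$
Lemma 5 therefore applies with any $o_x$ as the root. Every equilibrium of the required kind has a profile of $E$ in its support, and that profile displays a bad string in $X,Y$.

It remains to compute $f_i(a)$ in polynomial time. For each $t\le6n$, we count the paths whose $t$-th edge is $a\to a^{(i)}$. For $t\le n$ the count is $0$ or $K^{n-t}$, as can be read off from the edge. For $t>n$ there is only one candidate string. It is the content of $X,Y$ in stage 2, $\mathrm{Dec}^*(Z)$ in stages 3 and 4, and $\mathrm{Dec}^*(X)$ in stage 5. We check the candidate by tracing its path. All losses have $O(N\log N)$ bits, so the game has a circuit that can be constructed in polynomial time. □
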